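\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\VL}{V_{\mathrm{Lap}}}
\newcommand{\TG}{\tau_{\mathrm{Gau}}}

\title{The limits of grafting: A Laplace centre with Gompertz tails gives asymptotically optimal independent noise for small $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid noises, such as the flipped Huber noise of Muthukrishnan and Kalyani, aim to combine the small variance of Laplace noise with the light tails of Gaussian noise. We determine how far this can go when independent noises with arbitrary laws are added to $K$ queries of sensitivity one under $(\epsilon,\delta)$-differential privacy, and $L=\log(1/\delta)$ dominates $K+\epsilon+|\log\epsilon|$. Every such noise is matched at all quantiles, up to a factor $1+o(1)$ and an additive unit, by a private noise with a Laplace centre and truncated, doubly exponential tails. If also $\epsilon=o(K)$, this gives the trade-offs between variance and sub-Gaussian proxy variance, and between variance and support radius, with exact leading constants. For fixed $K$, the Laplace variance and the Gaussian proxy variance are then attainable together if and only if $K\le4$. For $K\to\infty$ and a variance budget of a fixed multiple in $(1,4]$ of the Laplace variance, flipped Huber noise misses the optimal proxy variance by the factor $1.279\ldots$, and the optimal $(1-\delta)$-quantile by a factor $\Omega(\sqrt K/\log K)$. Finally, for fixed $\epsilon\le1$ and $\log 2\le L\le K$, independent bounded noise attains radius $O(\sqrt{KL}/\epsilon)$ exactly when $L=O(K/\log^2(2K))$, which closes a gap left by Dagan and Kur.
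\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{dding} independent noise to each answer is the most common way to release several statistics under differential privacy (DP) \cite{dmns,dr}. The privacy parameters $\epsilon$ and $\delta$ constrain the noise but leave its shape to the designer. Two aspects of the shape matter to the analyst. The centre determines the variance, and the tails determine the error at high confidence.

Let there be $K$ queries of sensitivity one, and write $L=\log(1/\delta)$. To leading order, the textbook calibrations of Laplace and Gaussian noise have variances
\begin{equation}\label{eq:bench}
\VL=\frac{2K^2}{\epsilon^2}\qquad\text{and}\qquad \TG=\frac{2KL}{\epsilon^2}.
\end{equation}
When $L\gg K$, Laplace noise has much the smaller variance, but it is not sub-Gaussian. Muthukrishnan and Kalyani \cite{mk} therefore grafted Gaussian tails onto a Laplace centre, and named the result flipped Huber noise.

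In this article, we find the limit of all such constructions in this regime. We prove a lower bound on the quantiles of every independent noise, without assuming symmetry, unimodality, identical laws or the existence of a density. One explicit family meets the bound at all quantiles at once.

\subsection{Prior works}

For one query, staircase noise is optimal under pure DP \cite{gv}, and truncated Laplace noise has asymptotically optimal variance under high-privacy approximate DP \cite{gdgk}. Awan and Ramasethu \cite{ar} proved a stochastic dominance property of log-concave canonical noise for a given trade-off function. Their result is close in spirit to ours, but it is one-dimensional, so the question of how several coordinates share one budget does not arise.

For several queries, the hybrids of \cite{sk} and \cite{mk} were compared with particular competitors, and no lower bounds were given. Gilani et al.\ \cite{gilani} optimize the noise numerically for a moderate number of compositions, using R\'enyi DP. The opposite regime to ours, where the dimension or the number of compositions dominates, is treated in \cite{dsz,cactus,wbp}.

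The closest work on tails is that of Dagan and Kur \cite{dk}, who asked which i.i.d.\ bounded noises are best. They obtained radius $O(\sqrt{KL}/\epsilon)$ for $L\le K/(\log^2K\,(\log\log K)^4)$. They also showed that unimodal i.i.d.\ noise cannot reach this rate when $L=\omega(K/\log^2K)$, and they expected the unimodality assumption to be redundant. We take from them the idea of bounding the slope of the negative log-density by a function of its value. Mechanisms with dependent errors avoid this obstruction \cite{su,gkm}.

Our lower bound uses the joint mixability theorem of Wang and Wang \cite{ww}, which comes from risk aggregation. Vovk and Wang \cite{vw} applied that theory to the merging of $p$-values, and one of their constants reappears here.

\subsection{Motivation}

The following picture is heuristic, and Section~\ref{sec:theory} makes it rigorous. Say that a noise value has \emph{depth} $u$ if it is exceeded with probability about $e^{-u}$, and let $s(u)$ be the privacy loss of a unit shift at that depth. Events rarer than $\delta$ may be ignored, so privacy requires
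\[
s(u_1)+\dots+s(u_K)\le\epsilon\qquad\text{whenever}\qquad u_1+\dots+u_K\le L .
\]
A larger $s$ means a faster decay and hence less noise. For Laplace noise $s$ is constant, and for Gaussian tails it grows like $\sqrt u$. An affine function $s(u)=a+bu$ with $Ka+bL=\epsilon$ exhausts the budget however the total depth $L$ is divided. It corresponds to a Laplace centre with doubly exponential tails. The main task is to show that no other choice, however irregular, does better.

\subsection{Contributions}

We give a necessary condition and a sufficient condition for the privacy of independent noise. Both are non-asymptotic, and they agree to first order when
\begin{equation}\label{eq:regime}
K+\epsilon+|\log\epsilon|=o(L).
\end{equation}
Here $K$ may be fixed or growing. Under \eqref{eq:regime} we obtain the following.
\begin{itemize}
\item Every private independent noise is matched at all quantiles by a private \emph{Gompertz noise}, up to a factor $1+o(1)$ and an additive unit (Theorem~\ref{thm:complete}).
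\item We find the least proxy variance and the least radius, with exact leading constants for every $K$. If $\epsilon=o(K)$, we also find them under a variance constraint (Theorem~\ref{thm:frontier}). For fixed $K$ and $\epsilon\to0$, both benchmarks in \eqref{eq:bench} can be met only if $K\le 4$ (Corollary~\ref{cor:both}).
\item For $K\to\infty$ and $\epsilon=o(K)$, we compute how far flipped Huber noise is from optimal at variance budgets up to $4\VL$ (Theorem~\ref{thm:fh}).
\end{itemize}
Outside \eqref{eq:regime}, for fixed $\epsilon\le1$, we remove both the $(\log\log K)^4$ gap and the unimodality assumption of \cite{dk} (Theorem~\ref{thm:dk}).

\subsection{Basic notations}

We write $\wedge$ and $\vee$ for minimum and maximum, and $[x]_+=x\vee0$. Logarithms are natural. The symbol $U$ always denotes a standard exponential variable, and $\st$ is the usual stochastic order. Asymptotic statements refer to sequences of parameters $(K,\epsilon,\delta)$.

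\subsection{Organization of the paper}

Section~\ref{sec:back} gives the definitions and the two published results that our proofs use. Section~\ref{sec:mech} introduces Gompertz noise, and Section~\ref{sec:theory} proves its optimality. Section~\ref{sec:trade} derives the trade-off between centre and tails. Section~\ref{sec:app} treats bounded noise for many queries and discusses limitations, and Section~\ref{sec:conc} concludes.

\section{Background and essential definitions}\label{sec:back}

Throughout, $\epsilon>0$ and $0<\delta<1$.

\begin{definition}[Private noise]
A random vector $\bT\in\RR^K$ is \emph{private} if
\begin{equation}\label{eq:dp}
\PP\{\bT+\bd\in\mathcal E\}\le e^\epsilon\,\PP\{\bT\in\mathcal E\}+\delta
\end{equation}
for all $\bd\in[-1,1]^K$ and all Borel sets $\mathcal E$. It is \emph{independent} if its coordinates are independent.
\end{definition}

Thus $\bT$ is private exactly when adding it is $(\epsilon,\delta)$-DP for every query of $\ell_\infty$-sensitivity one. This is the setting of the multi-dimensional comparisons in \cite{mk}, where $\Delta=1$, $\Delta_2=\sqrt K$ and $\Delta_1=K$. Unequal coordinate sensitivities reduce to it by rescaling.

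\begin{definition}[Measures of accuracy]
The \emph{proxy variance} $\tau(T)$ of a real variable $T$ is the least $\tau\in[0,\infty]$ such that $\EE e^{\lambda T}\le e^{\tau\lambda^2/2}$ for all real $\lambda$. For a vector, we put
\[
v(\bT)=\max_i\EE T_i^2,\qquad \tau(\bT)=\max_i\tau(T_i),\qquad R(\bT)=\max_i\operatorname*{ess\,sup}|T_i| .
\]
We call these its variance, proxy variance and radius.
\end{definition}

If $\Gamma_K$ is a sum of $K$ independent copies of $U$, the chi-squared bound of Laurent and Massart \cite[Lemma 1]{lm} gives
\begin{equation}\label{eq:gamma}
\PP\{\Gamma_K>K+\sqrt{2KL}+L\}\le\delta .
\end{equation}
We also need the following special case of the joint mixability theorem.

\begin{theorem}[Wang and Wang \cite{ww}]\label{thm:ww}
For $j=1,\dots,n$, let $\mu_j$ be a law with support $[0,l_j]$, a nonincreasing density on that interval, and mean $\bar\mu_j$. If
\[
\max_jl_j\le\sum_j\bar\mu_j\le\sum_jl_j-\max_jl_j,
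\]
then there is a coupling $X_j\sim\mu_j$ for which $\sum_jX_j$ is almost surely constant.
\end{theorem}

\section{Proposed mechanism}\label{sec:mech}

\subsection{Gompertz noise}

A \emph{potential} is a convex, strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The noise $T$ with potential $\psi$ has density proportional to $e^{-\psi(|t|)}$. To \emph{truncate it at depth $\Lambda$} is to condition it on $\psi(|T|)\le\Lambda$.

\begin{definition}
For $a>0$ and $b\ge0$, define the mutually inverse functions
\[
\psi_{a,b}(t)=\frac ab\,(e^{bt}-1),\qquad g_{a,b}(u)=\int_0^u\frac{\mathrm dw}{a+bw}=\frac1b\log\Big(1+\frac{bu}a\Big),
\]
read as $at$ and $u/a$ when $b=0$. The \emph{Gompertz noise} $\mathcal G(a,b,\Lambda)$ is the noise with potential $\psi_{a,b}$, truncated at depth $\Lambda$.
\end{definition}

The potential is the cumulative hazard of the Gompertz law, and it solves $\psi'=a+b\psi$. For $|t|\ll1/b$ the density is close to a Laplace density, and $b=0$ gives truncated Laplace noise. Since $\psi_{a,b}(t)\ge at$, samples can be drawn by rejection from the Laplace law of scale $1/a$.

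\subsection{Features of Gompertz noise}

\begin{lemma}\label{lem:depth}
If $T$ has potential $\psi$, with or without truncation, then $\psi(|T|)\st U$.
\end{lemma}

\begin{proof}
Convexity and $\psi(0)=0$ give $\psi(x+t)\ge\psi(x)+\psi(t)$. Without truncation, therefore,
\[
\PP\{|T|>x\}=\frac{\int_0^\infty e^{-\psi(x+t)}\dd t}{\int_0^\infty e^{-\psi(t)}\dd t}\le e^{-\psi(x)} .
\]
Truncation makes $|T|$ stochastically smaller.
\end{proof}

\begin{lemma}\label{lem:features}
Let $Z\sim\mathcal G(a,b,\Lambda)$. Then $|Z|\st g_{a,b}(U\wedge\Lambda)$ and $\EE Z^2\le2/a^2$. Put
\[
\tau_0=\max_{0<u\le\Lambda}\frac{g_{a,b}(u)^2}{2u},\qquad k_0=\frac{a^2\tau_0}2 .
\]
If $k_0\ge1$, then $\tau(Z)\le(4k_0)^{1/(2k_0)}\,\tau_0$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:depth}. It implies $|Z|\st U/a$, which bounds the variance, and also $|Z|\st\sqrt{2\tau_0U}$. Hence $\EE Z^{2k}$ is at most both $(2k)!/a^{2k}$ and $(2\tau_0)^kk!$. Let $N_k=\tau_0^k(2k)!/(2^kk!)$ be the $2k$-th moment of $\mathcal N(0,\tau_0)$. Then
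\[
\frac{\EE Z^{2k}}{N_k}\le\frac{k!}{k_0^k}\wedge\frac{4^k}{\binom{2k}k}\le\Big(\frac k{k_0}\Big)^k\wedge\sqrt{4k}.
\]
For $k\le k_0$ this is at most $1$. For $k>k_0$ it is at most $(4k_0)^{k/(2k_0)}$, because $(4k)^{1/(2k)}$ decreases on $[1,\infty)$. The odd moments vanish, so summing the exponential series finishes the proof.
\end{proof}

\subsection{The Gompertz mechanism}

Define
\begin{equation}\label{eq:plus}
\Lambda_+=L+\sqrt{2KL}+K+\epsilon,\qquad \epsilon_-=\epsilon\,e^{-\epsilon/\Lambda_+}.
\end{equation}
For $\theta\in(0,1]$, the mechanism adds the vector $\bZ_\theta$ with i.i.d.\ coordinates from $\mathcal G(a,b,\Lambda_+)$, where
\begin{equation}\label{eq:ab}
a=\frac{\theta\epsilon_-}K,\qquad b=\frac{(1-\theta)\epsilon_-}{\Lambda_+}.
\end{equation}
So $\theta$ is the share of the budget spent on the centre, and $1-\theta$ is the share spent on the tails.

\section{Theoretical analysis}\label{sec:theory}

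\subsection{Sufficient condition}

We state the condition for general potentials, so that it also covers flipped Huber noise.

\begin{theorem}\label{thm:suff}
Let $T_1,\dots,T_K$ be independent, with potentials $\psi_i$, each either untruncated or truncated at depth $\Lambda_+$. Suppose that $\psi_i'\le a_i+b\psi_i$ almost everywhere, where $a_i>0$, $b\ge0$ and
\begin{equation}\label{eq:suff}
\sum_ia_i+b\Lambda_+\le\epsilon_- .
\end{equation}
Then $\bT$ is private. In particular, $\bZ_\theta$ is private for every $\theta\in(0,1]$.
\end{theorem}

\begin{proof}
Gr\"onwall's inequality gives $\psi_i(y+1)-\psi_i(y)\le e^b(a_i+b\psi_i(y))$ for $y\ge0$. By \eqref{eq:suff}, $b\le\epsilon/\Lambda_+$, so $e^b\epsilon_-\le\epsilon$. Put $\Psi(\bt)=\sum_i\psi_i(|t_i|)$ and $\mathcal A=\{\Psi\le\Lambda_+-\epsilon\}$. For $\bt\in\mathcal A$ and $\bd\in[-1,1]^K$,
\[
\Psi(\bt+\bd)\le\Psi(\bt)+e^b\Big(\sum_ia_i+b\Psi(\bt)\Big)\le\Psi(\bt)+\epsilon\le\Lambda_+ .
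\]
Thus $\bt+\bd$ lies in the support, and the joint density $p$ satisfies $p(\bt)\le e^\epsilon p(\bt+\bd)$. Integrating over $\mathcal A\cap(\mathcal E-\bd)$ yields
\[
\PP\{\bT+\bd\in\mathcal E\}\le e^\epsilon\PP\{\bT\in\mathcal E\}+\PP\{\bT\notin\mathcal A\}.
\]
Lemma~\ref{lem:depth} gives $\Psi(\bT)\st\Gamma_K$, so the last term is at most $\delta$ by \eqref{eq:gamma}.
\end{proof}

\subsection{Necessary condition}

Now let $\bT$ be any private independent noise. Define
\begin{equation}\label{eq:minus}
\Lambda_-=L-K\log2+\log(1-e^{-\epsilon/L}),\qquad \epsilon_+=\epsilon\,(1+1/L),
\end{equation}
and assume for the rest of this section that $\Lambda_->0$. Under \eqref{eq:regime}, we have $\Lambda_\pm=(1+o(1))L$ and $\epsilon_\pm=(1+o(1))\epsilon$.

\subsubsection{Testing with orthants}
For $0\le u\le\Lambda_-$, let $s_i(u)$ be the steepest decay of either tail of $T_i$ up to depth $u$:
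\begin{equation}\label{eq:s}
s_i(u)=\sup\Big\{\log\frac{\PP\{\sigma T_i\ge x\}}{\PP\{\sigma T_i\ge x+1\}}\;:\;\sigma=\pm1,\ x\in\RR,\ \PP\{\sigma T_i\ge x\}\ge\tfrac12e^{-u}\Big\}.
\end{equation}
This function is nondecreasing. Moreover $s_i(0)>0$. Otherwise, for a median $m_i$ of $T_i$, we would have $\PP\{T_i\ge m_i+n\}\ge1/2$ for all integers $n\ge0$.

\begin{lemma}\label{lem:orthant}
If $u_i\ge0$ and $\sum_iu_i\le\Lambda_-$, then $\sum_is_i(u_i)\le\epsilon_+$.
\end{lemma}

\begin{proof}
For each $i$, take $(\sigma_i,x_i)$ admissible in the definition of $s_i(u_i)$. Put
\[
P=\prod_i\PP\{\sigma_iT_i\ge x_i\},\qquad P'=\prod_i\PP\{\sigma_iT_i\ge x_i+1\}.
\]
Apply \eqref{eq:dp} with $d_i=\sigma_i$ and $\mathcal E=\{\bt:\sigma_it_i\ge x_i+1\text{ for all }i\}$. This gives $P\le e^\epsilon P'+\delta$. Also $P\ge2^{-K}e^{-\Lambda_-}=\delta/(1-e^{-\epsilon/L})$, so $P-\delta\ge e^{-\epsilon/L}P$. Hence $\log(P/P')\le\epsilon_+$, and we take suprema.
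\end{proof}

\subsubsection{An affine bound on average}
The next lemma bounds the integrals of the $s_i$ by those of affine functions with a common slope. It loses nothing in the budget, even for small $K$.

\begin{lemma}\label{lem:affine}
There are $a_1,\dots,a_K>0$ and $b\ge0$ with $\sum_ia_i+b\Lambda_-=\epsilon_+$ such that
\begin{equation}\label{eq:affine}
\int_0^us_i(w)\dd w\le\int_0^u(a_i+bw)\dd w\qquad\text{for all $i$ and all }u\in[0,\Lambda_-].
\end{equation}
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_-$. Let $\mathcal P$ be the set of finite mixtures of uniform laws on intervals $[0,l]$ with $0<l\le\Lambda$. We first claim that, for $\mu_1,\dots,\mu_K\in\mathcal P$,
\begin{equation}\label{eq:claim}
\sum_i\bar\mu_i<\Lambda\quad\Longrightarrow\quad\sum_i\int s_i\dd\mu_i\le\epsilon_+ .
\end{equation}
Append two copies of the uniform law on $[0,\Lambda-\sum_i\bar\mu_i]$. The $K+2$ laws have nonincreasing densities on supports $[0,l_j]$ with $l_j\le\Lambda$, and their means sum to $\Lambda$. Each mean is at most $l_j/2$, so $\sum_jl_j\ge2\Lambda$. Theorem~\ref{thm:ww} therefore applies. After discarding the two extra variables, we have a coupling $X_i\sim\mu_i$ with $\sum_{i\le K}X_i\le\Lambda$ almost surely. Lemma~\ref{lem:orthant} gives $\sum_is_i(X_i)\le\epsilon_+$, and taking expectations proves \eqref{eq:claim}.

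The points $(x,y)=(\sum_i\bar\mu_i,\sum_i\int s_i\dd\mu_i)$ form a convex subset of the plane. By \eqref{eq:claim}, it is disjoint from the quadrant $\{x<\Lambda,\ y>\epsilon_+\}$. A separating line cannot be vertical, since the set contains points with $x<\Lambda$. So there is $b\ge0$ such that
\[
\sum_i\Big(\int s_i\dd\mu_i-b\bar\mu_i\Big)+b\Lambda\le\epsilon_+\qquad\text{for all }\mu_1,\dots,\mu_K\in\mathcal P .
\]
Define
\[
a_i=\sup_{0<l\le\Lambda}\Big(\frac1l\int_0^ls_i(w)\dd w-\frac{bl}2\Big)\ \ge\ s_i(0)>0 .
\]
Then \eqref{eq:affine} holds, and choosing uniform $\mu_i$ shows that $\sum_ia_i+b\Lambda\le\epsilon_+$. Increasing $a_1$ if necessary gives equality.
\end{proof}

\subsubsection{Overall necessary condition}

\begin{theorem}\label{thm:nec}
Let $\bT$ be private and independent, with medians $m_i$, and let $\Lambda_->0$. There are $a_i>0$ and $b\ge0$ with
\[
\sum_ia_i+b\Lambda_-=\epsilon_+
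\]
such that, for every $i$, both signs $\sigma$ and all $u\in[0,\Lambda_-]$,
\begin{equation}\label{eq:nec}
\PP\{\sigma(T_i-m_i)\ge g_{a_i,b}(u)-1\}\ge\tfrac12e^{-u}.
\end{equation}
Consequently, for every convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:convex}
\EE\varphi(|T_i|)\ge\EE\varphi\big([g_{a_i,b}(U\wedge\Lambda_-)-1]_+\big).
\end{equation}
\end{theorem}

\begin{proof}
Take the constants from Lemma~\ref{lem:affine}, fix $i$ and drop it from the notation. Put $\ell(w)=a+bw$ and $A(u)=\int_0^u(\ell-s)\ge0$. Since $1/s-1/\ell\ge(\ell-s)/\ell^2$, integration by parts gives
\begin{equation}\label{eq:hardy}
\int_0^u\frac{\mathrm dw}{s(w)}-g_{a,b}(u)\ge\frac{A(u)}{\ell(u)^2}+2b\int_0^u\frac{A(w)}{\ell(w)^3}\dd w\ge0 .
\end{equation}

Let $u_0=0$, and let $u_{n+1}=u_n+s(u_n)$ as long as $u_n\le\Lambda_-$. The sequence eventually exceeds $\Lambda_-$, because $s\ge s(0)>0$. By induction from \eqref{eq:s},
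\[
\PP\{\sigma(T-m)\ge n\}\ge\tfrac12e^{-u_n}.
\]
Given $u\le\Lambda_-$, choose $n$ with $u_n\le u<u_{n+1}$. As $s$ is nondecreasing,
\[
\int_0^u\frac{\mathrm dw}{s(w)}\le\sum_{k=0}^n\frac{u_{k+1}-u_k}{s(u_k)}=n+1 .
\]
With \eqref{eq:hardy}, this gives $n\ge g_{a,b}(u)-1$, and \eqref{eq:nec} follows.

Let $Q$ be the quantile function of $T$, and put $p=e^{-u}/2$. Applying \eqref{eq:nec} with both signs shows that, for almost every $u>0$,
\[
|Q(1-p)|+|Q(p)|\ge Q(1-p)-Q(p)\ge2\,[g_{a,b}(u\wedge\Lambda_-)-1]_+ .
\]
Since $\EE\varphi(|T|)=\int_0^{1/2}\big(\varphi(|Q(1-p)|)+\varphi(|Q(p)|)\big)\dd p$, convexity gives \eqref{eq:convex}.
\end{proof}

\subsection{Optimality at every quantile}

The two conditions have the same form, so they can be compared directly.

\begin{theorem}\label{thm:complete}
Let $\Lambda_->0$ and $c=(\epsilon_+/\epsilon_-)(\Lambda_+/\Lambda_-)^2$. For every private independent noise $\bT$ with medians $m_i$, there is a private noise $\bZ$ with independent Gompertz coordinates such that
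\[
\PP\{\sigma Z_i\ge c\,(x+1)\}\le\PP\{\sigma(T_i-m_i)\ge x\}\qquad\text{for all }i,\ \sigma=\pm1,\ x\ge0 .
\]
Moreover, $\EE\varphi([|Z_i|/c-1]_+)\le\EE\varphi(|T_i|)$ for every convex nondecreasing $\varphi\ge0$. Under \eqref{eq:regime}, $c=1+o(1)$.
\end{theorem}

\begin{proof}
Take $a_i$ and $b$ from Theorem~\ref{thm:nec}. Put $c_1=(\epsilon_+/\epsilon_-)(\Lambda_+/\Lambda_-)$ and $Z_i\sim\mathcal G(a_i/c_1,b/c_1,\Lambda_+)$. These parameters satisfy \eqref{eq:suff}, so $\bZ$ is private. Lemma~\ref{lem:features} and the concavity of $g_{a_i,b}$ give
\[
|Z_i|\st c_1\,g_{a_i,b}(U\wedge\Lambda_+)\le c\,g_{a_i,b}(U\wedge\Lambda_-).
\]
If $x+1=g_{a_i,b}(u)$ for some $u\le\Lambda_-$, then $\PP\{\sigma Z_i\ge c(x+1)\}\le e^{-u}/2$, and we apply \eqref{eq:nec}. For larger $x$ this probability is zero. The claim about $\varphi$ follows from \eqref{eq:convex}.
\end{proof}

\section{The trade-off between centre and tails}\label{sec:trade}

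\subsection{The optimal frontier}

For $\theta\in(0,1]$, define
\[
h_\theta(t)=\int_0^t\frac{\mathrm dw}{\theta/K+(1-\theta)w},\qquad r_K(\theta)=h_\theta(1),\qquad G_K(\theta)=\max_{0<t\le1}\frac{h_\theta(t)^2}{2t},
\]
and set $r_K(0)=G_K(0)=\infty$. Let $z_*\approx3.9216$ be the positive root of $(1+z)\log(1+z)=2z$, and let
\[
\kappa=\frac{\log^2(1+z_*)}{z_*}=\frac{4z_*}{(1+z_*)^2}\approx0.6476 .
\]
Write $z=K(1-\theta)/\theta$. The Appendix shows that the maximum defining $G_K$ is attained at $t_*=1\wedge(z_*/z)$, and that
\begin{equation}\label{eq:closed}
r_K(\theta)=\frac{(K+z)\log(1+z)}z,\qquad
G_K(\theta)=\begin{cases}\dfrac{\kappa K}{2\theta(1-\theta)},&\theta\le\dfrac K{K+z_*},\\[2ex] r_K(\theta)^2/2,&\text{otherwise},\end{cases}
\end{equation}
with $r_K(1)=K$. For $\vartheta\in[0,1)$, let $\mathcal T_\vartheta$ be the set of private independent noises with $v(\bT)\le\VL/\vartheta^2$. The value $\vartheta=0$ imposes no constraint.

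\begin{theorem}\label{thm:frontier}
Fix $\vartheta\in[0,1)$ and assume \eqref{eq:regime}. If $\vartheta>0$, assume also that $\epsilon=o(K)$. Then
\begin{align*}
\inf_{\bT\in\mathcal T_\vartheta}\tau(\bT)&=(1+o(1))\,\frac L{\epsilon^2}\,\min_{\vartheta\le\theta\le1}G_K(\theta),\\
\inf_{\bT\in\mathcal T_\vartheta}R(\bT)&=(1+o(1))\,\frac L\epsilon\,\min_{\vartheta\le\theta\le1}r_K(\theta).
\end{align*}
Each value is attained, to this accuracy, by an i.i.d.\ Gompertz noise $\bZ_\theta\in\mathcal T_\vartheta$.
\end{theorem}

\begin{proof}
Comparing integrands gives three facts:
\begin{enumerate}
\item[(a)] $h_\theta(1/K)\ge1$, and hence $r_K(\theta)\ge1$ and $G_K(\theta)\ge K/2$;
\item[(b)] $h_\theta(1/K)$ is nonincreasing in $\theta$;
\item[(c)] $h_{\theta'}\le\frac{1-\theta}{1-\theta'}\,h_\theta$ for $\theta<\theta'<1$.
\end{enumerate}
Let $\theta_0=1/(1+z_*)$. Then $t_*\ge1/K$ exactly when $\theta\ge\theta_0$, and $t_*=1/K$ at $\theta_0$.

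\emph{Upper bounds.} For the parameters \eqref{eq:ab}, we have $g_{a,b}(t\Lambda_+)=(\Lambda_+/\epsilon_-)h_\theta(t)$. In Lemma~\ref{lem:features}, therefore, $\tau_0=\Lambda_+G_K(\theta)/\epsilon_-^2$, and (a) gives $k_0\ge\theta^2\Lambda_+/(4K)$. Hence
\begin{equation}\label{eq:perf}
v(\bZ_\theta)\le\frac{2K^2}{\theta^2\epsilon_-^2},\qquad R(\bZ_\theta)=\frac{\Lambda_+}{\epsilon_-}\,r_K(\theta),\qquad\tau(\bZ_\theta)\le(1+o(1))\frac L{\epsilon^2}\,G_K(\theta),
\end{equation}
where the last bound needs $\theta$ to be bounded away from zero. This holds for a minimizer of $G_K$, since $G_K$ decreases on $(0,\theta_0]$ by \eqref{eq:closed}. Take a minimizer $\theta$ of $G_K$ or of $r_K$ on $[\vartheta,1]$, and replace it by $\theta\vee(\vartheta\epsilon/\epsilon_-)$. Then $\bZ_\theta\in\mathcal T_\vartheta$, and by (c) the replacement costs a factor $1+o(1)$.

\emph{Lower bounds.} Let $\bT\in\mathcal T_\vartheta$ and apply Theorem~\ref{thm:nec}. Put $\theta=1-b\Lambda_-/\epsilon_+\in(0,1]$, and choose $i$ with $a_i\le\theta\epsilon_+/K$.

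We first show that $\theta\ge\vartheta-o(1)$. Suppose that $\theta\le\vartheta'$ along a subsequence, where $0<\vartheta'<\vartheta$ is fixed. Then $g_{a_i,b}\ge g_{a',b'}$ for $a'=\vartheta'\epsilon_+/K$ and $b'=\epsilon_+/\Lambda_-$. Since $a'\to0$ and $b'/a'\to0$, we have $a'[g_{a',b'}(u\wedge\Lambda_-)-1]_+\to u$ for each $u$. By \eqref{eq:convex} and Fatou's lemma, $\EE T_i^2\ge(2-o(1))/(a')^2$. This contradicts $v(\bT)\le\VL/\vartheta^2$.

Now choose $\sigma$ with $\sigma m_i\ge0$. By \eqref{eq:nec},
\[
\PP\Big\{\sigma T_i\ge\frac{\Lambda_-}{\epsilon_+}h_\theta(t)-1\Big\}\ge\tfrac12e^{-t\Lambda_-},\qquad0\le t\le1 .
\]
Taking $t=1$ and using (a) gives $R(\bT)\ge(1-o(1))(L/\epsilon)\,r_K(\theta)$. The Chernoff bound $\PP\{\sigma T_i\ge x\}\le e^{-x^2/(2\tau(\bT))}$ for $x\geq0$ gives
\[
\tau(\bT)\ge\frac{[(\Lambda_-/\epsilon_+)h_\theta(t)-1]_+^2}{2(t\Lambda_-+\log2)}=(1-o(1))\frac L{\epsilon^2}\cdot\frac{h_\theta(t)^2}{2t},
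\]
uniformly over $t\in[1/K,1]$. If $\theta\ge\theta_0$, take $t=t_*$. Otherwise take $t=1/K$ and use (b). In both cases, $\tau(\bT)\ge(1-o(1))(L/\epsilon^2)\,G_K(\theta\vee\theta_0)$. Since $\theta\ge\vartheta-o(1)$, fact (c) completes the proof.
\end{proof}

The minimizations are carried out in the Appendix. For $K\ge4$,
\begin{equation}\label{eq:minG}
\min_{\vartheta\le\theta\le1}G_K(\theta)=G_K(\vartheta\vee\tfrac12),\qquad G_K(\tfrac12)=2\kappa K .
\end{equation}
So the least proxy variance is $(\kappa+o(1))\TG$, about $35\%$ below the Gaussian benchmark.

For the radius, write $r_K^*=\min_\theta r_K(\theta)$. If $K\le2$, then $r_K^*=K$ and truncated Laplace noise is asymptotically optimal. If $K\ge3$, then
\begin{equation}\label{eq:rstar}
r_K^*=\frac{(y_K+K)^2}{K(y_K+1)}<K,\qquad\text{where $y_K>0$ solves }\ y^2=K\big((1+y)\log(1+y)-y\big).
\end{equation}
Vovk and Wang \cite{vw} found this same number as the sharp multiplier for the harmonic mean of $K$ arbitrarily dependent $p$-values, and showed that it is $(1+o(1))\log K$. Table~\ref{tab} lists the constants for $K=2$ and for the dimensions examined in \cite{mk}.

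\begin{table}[h]
\centering
\caption{Leading constants under \eqref{eq:regime}, with no variance constraint.}\label{tab}
\begin{tabular}{llccccc}
\toprule
&$K$&1&2&3&5&20\\
\midrule
Proxy variance, in units of $L/\epsilon^2$&Gaussian&2&4&6&10&40\\
&Truncated Laplace&0.5&2&4.5&12.5&200\\
&Optimal independent&0.5&2&3.77&6.48&25.90\\
\midrule
Radius, in units of $L/\epsilon$&Truncated Laplace&1&2&3&5&20\\
&Optimal independent&1&2&2.75&3.56&5.48\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Laplace variance with Gaussian tails}

We can now decide when one noise has the advantages of both distributions.

\begin{corollary}\label{cor:both}
Assume \eqref{eq:regime} and $\epsilon=o(K)$.
\begin{enumerate}
\item[(i)] For fixed $K$, there is a private independent noise with $v\le(1+o(1))\VL$ and $\tau\le(1+o(1))\TG$ if and only if $K\le4$.
\item[(ii)] For $K\ge16$, fixed or growing, the least variance of a private independent noise with $\tau\le\TG$ is $((1+1/z_*)^2+o(1))\,\VL$. The constant is approximately $1.575$.
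\end{enumerate}
\end{corollary}

\begin{proof}
(i) A noise with $v\le(1+o(1))\VL$ eventually lies in $\mathcal T_\vartheta$ for each $\vartheta<1$. As $G_K$ is continuous and $G_K(1)=K^2/2$, its proxy variance is at least $(K/4-o(1))\TG$. By \eqref{eq:perf}, $\bZ_1$ attains this value with variance at most $(1+o(1))\VL$.

(ii) Let $\theta_1=z_*/(1+z_*)$. Since $z_*^2<16$, we have $1/2<\theta_1<16/(16+z_*)$. On a neighbourhood of $\theta_1$ that does not depend on $K$, \eqref{eq:closed} gives $G_K(\vartheta)/(2K)=\kappa/(4\vartheta(1-\vartheta))$. This is strictly increasing and equals $1$ at $\theta_1$. Apply Theorem~\ref{thm:frontier} and \eqref{eq:minG} with $\vartheta$ on either side of $\theta_1$.
\end{proof}

\subsection{The position of flipped Huber noise}

The flipped Huber noise $\mathcal{FH}(\alpha,\gamma^2)$ of \cite{mk} has the potential
\[
\psi(t)=\begin{cases}\alpha t/\gamma^2,&t\le\alpha,\\(t^2+\alpha^2)/(2\gamma^2),&t>\alpha.\end{cases}
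\]
The next theorem covers all private choices of $(\alpha,\gamma)$, so a sharper privacy analysis cannot reduce the gaps that it identifies.

\begin{theorem}\label{thm:fh}
Fix $\vartheta\in[1/2,1)$, and assume \eqref{eq:regime}, $K\to\infty$ and $\epsilon=o(K)$.
\begin{enumerate}
\item[(i)] The least proxy variance of i.i.d.\ flipped Huber noise in $\mathcal T_\vartheta$ is
\[
\frac{\sqrt2-1+o(1)}{\vartheta(1-\vartheta)}\cdot\frac{KL}{\epsilon^2}.
\]
Its ratio to the optimum over $\mathcal T_\vartheta$ tends to $2(\sqrt2-1)/\kappa\approx1.279$.
\item[(ii)] Eventually, every i.i.d.\ flipped Huber noise in $\mathcal T_\vartheta$ satisfies $\PP\{|T_1|\ge\sqrt K\,L/\epsilon\}>\delta$. In contrast, $\mathcal T_\vartheta$ contains a Gompertz noise with asymptotically optimal proxy variance and radius $(1+o(1))\,L\log K/((1-\vartheta)\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T\sim\mathcal{FH}(\alpha,\gamma^2)$, $a=\alpha/\gamma^2$ and $w=a^2\gamma^2$. The function $\psi(t)-t^2/(2\gamma^2)$ is nondecreasing, so $|T|\st|\mathcal N(0,\gamma^2)|$ and $\tau(T)\le\gamma^2$, as stated in \cite{mk}. The same function is eventually constant, so the Chernoff bound forces $\tau(T)=\gamma^2$.

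\emph{Upper bound in (i).} For all real $y$,
\[
1+\tfrac{\sqrt2-1}2\,(y^2+1)-y=\tfrac{\sqrt2-1}2\,(y-1-\sqrt2)^2\ge0 .
\]
With $y=t/\alpha$, this shows that $\psi'\le a+b\psi$ on $t>\alpha$ for $b=(\sqrt2-1)/(a\gamma^2)$. The inequality is trivial on $t\le\alpha$. Take $a,b$ from \eqref{eq:ab} with $\theta=\vartheta\epsilon/\epsilon_-$, and set $\gamma^2=(\sqrt2-1)/(ab)$ and $\alpha=a\gamma^2$. The noise is private by Theorem~\ref{thm:suff}, and $\gamma^2$ has the stated value. Since $\psi(t)\ge at$, Lemma~\ref{lem:depth} bounds the variance by $2/a^2=\VL/\vartheta^2$.

\emph{Preliminary estimates.} Consider any sequence of flipped Huber noises in $\mathcal T_\vartheta$. By Theorem~\ref{thm:frontier} and \eqref{eq:minG},
\begin{equation}\label{eq:gam}
\gamma^2\ge(2\kappa-o(1))\,KL/\epsilon^2,
\end{equation}
so $\EE T^2/\gamma^2\to0$. This ratio is a positive continuous function of $w\in[0,\infty)$, and hence $w\to\infty$. The unnormalized density of $aT$ is at most $e^{-|y|}$, with equality for $|y|\le w$. Dominated convergence gives $\EE T^2=(2+o(1))/a^2$, so $a\ge(\vartheta-o(1))\epsilon/K$.

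For $x\ge0$, we have
\begin{equation}\label{eq:fhtail}
\log\frac{\PP\{T\ge x\}}{\PP\{T\ge x+1\}}\ge\psi'(x)=a\vee\frac x{\gamma^2},\qquad\PP\{T\ge x\}\ge\tfrac12e^{-\psi(x+1/a)} .
\end{equation}
The first bound follows from convexity. The second follows by integrating the density over $[x,x+1/a]$ and using $\int_0^\infty e^{-\psi}\le1/a$. In particular $s_i(0)\ge a$, and Lemma~\ref{lem:orthant} shows that $\theta:=Ka/\epsilon_+$ lies in $[\vartheta-o(1),1]$.

\emph{Lower bound in (i).} We may assume that $\gamma^2=O(KL/\epsilon^2)$, so that $w=O(L/K)=o(L)$. Take $x=(1+\sqrt2)\alpha$ and
\[
u=\psi(x+1/a)=(2+\sqrt2)w+1+\sqrt2+\frac1{2w}.
\]
Then $j=\lfloor\Lambda_-/u\rfloor\to\infty$, and \eqref{eq:fhtail} gives $s_i(u)\ge(1+\sqrt2)a$. If $j\ge K$, Lemma~\ref{lem:orthant} would give $\theta\le\sqrt2-1$, which contradicts $\theta\ge1/2-o(1)$. So we may apply that lemma with $j$ depths equal to $u$ and the others equal to zero. This gives $Ka+\sqrt2\,aj\le\epsilon_+$, that is,
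\[
(\sqrt2-1-o(1))\frac L{a\gamma^2}\le(1-\theta)\epsilon_+ .
\]
Substituting $a=\theta\epsilon_+/K$ and using $\theta(1-\theta)\le\vartheta(1-\vartheta)+o(1)$ proves the bound. The limiting ratio follows from Theorem~\ref{thm:frontier}, \eqref{eq:closed} and \eqref{eq:minG}.

\emph{Part (ii).} Let $x=\sqrt K\,L/\epsilon$. Then $1/a=o(x)$ and $ax=o(L)$. Since $\psi(t)\le at+t^2/(2\gamma^2)$, \eqref{eq:gam} gives $\psi(x+1/a)\le(1/(4\kappa)+o(1))L<L$. By \eqref{eq:fhtail}, $\PP\{|T|\ge x\}>\delta$. For the Gompertz noise, take $\theta=\vartheta\epsilon/\epsilon_-$ in \eqref{eq:perf}.
\end{proof}

\section{Application and Discussions}\label{sec:app}

\subsection{Bounded noise for many queries}

A lower bound for a subset of the coordinates is also a lower bound for all of them. Our results therefore have consequences when $K\ge L$. In that regime, Gompertz tails grafted onto a wider centre determine the range in which bounded noise can reach the rate of \cite{dk}.

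\begin{theorem}\label{thm:dk}
Let $0<\epsilon\le1$ and $\log2\le L\le K$.
\begin{enumerate}
\item[(i)] There is a private i.i.d.\ noise of radius $O\big((\sqrt{KL}+L\log(2K))/\epsilon\big)$, with an absolute implied constant. It remains $(\epsilon,\delta)$-DP when the queries are chosen adaptively.
\item[(ii)] For fixed $\epsilon$, private independent noises of radius $O(\sqrt{KL}/\epsilon)$ exist if and only if $L=O(K/\log^2(2K))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We bound an exponential moment of the privacy loss, as in R\'enyi accounting \cite{mironov}. Put
\[
\lambda=\frac{10L}\epsilon\ge1,\qquad\eta=\sqrt{\frac LK}\le1,\qquad f(u)=\tfrac12\log(1+\eta e^{u/4}).
\]
Let $\psi$ solve $\psi'=f(\psi)/\lambda$ with $\psi(0)=0$. Since $f>0$ and $0\le f'\le1/8$, this defines a potential on all of $[0,\infty)$. Let $Y$ be the untruncated noise with this potential.

For $|d|\le1$, put $\zeta=\psi(|Y+d|)-\psi(|Y|)$ and $W=\psi(|Y|)$. Then $\EE e^{-\zeta}=1$. Convexity and Gr\"onwall's inequality give
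\[
\lambda|\zeta|\le f(\psi(|Y|+1))\le e^{1/(8\lambda)}f(W)\le\log(1+\eta e^{W/4}).
\]
By Taylor's theorem,
\[
e^{\lambda\zeta}+\lambda e^{-\zeta}\le1+\lambda+\lambda^2\zeta^2e^{\lambda|\zeta|}\le1+\lambda+2\eta^2e^{3W/4}.
\]
Since $W\st U$, we conclude that $\EE e^{\lambda\zeta}\le1+8\eta^2$.

This holds for every $d$, and so it holds conditionally on the earlier answers. By Markov's inequality, the total privacy loss of $K$ adaptive queries exceeds $\epsilon$ with probability at most $e^{8K\eta^2-\lambda\epsilon}=\delta^2$. The untruncated mechanism is therefore $(\epsilon,\delta^2)$-DP.

Now truncate each coordinate at depth $\Lambda=L+\log(8K)$. By Lemma~\ref{lem:depth}, this changes the law of the output by at most $\delta/8$ in total variation. The result is $(\epsilon,\delta)$-DP, because $\delta^2+(1+e^\epsilon)\delta/8\le\delta$.

The radius is $\lambda\int_0^\Lambda\mathrm du/f(u)$. Let $u_1=4\log(1/\eta)$. For $u\le u_1$ we have $2f(u)\ge\eta e^{u/4}\log2$, and for $u\ge u_1$ we have $2f(u)\ge(\log2)\vee\frac{u-u_1}4$. So the integral is $O(1/\eta+\log(2+\Lambda))=O(\sqrt{K/L}+\log(2K))$, as required.

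(ii) Sufficiency follows from (i). For necessity, suppose that $L\log^2(2K)/K\to\infty$ along a subsequence. Then $K\to\infty$ and $\log L=(1+o(1))\log K$. The first $K'=\lfloor\sqrt L\rfloor$ coordinates of a private noise are private, and $(K',\epsilon,\delta)$ satisfies \eqref{eq:regime}. For every $\theta$,
\[
r_{K'}(\theta)\ge\int_0^1\frac{\mathrm dw}{(1/K')\vee w}=1+\log K' .
\]
Theorem~\ref{thm:frontier} with $\vartheta=0$ gives $R\ge(\frac12-o(1))L\log K/\epsilon$. The ratio of this bound to $\sqrt{KL}/\epsilon$ tends to infinity.
\end{proof}

\subsection{Discussions}

Independence is essential to our lower bounds. Consider the $\ell_\infty$-norm mechanism \cite{ht,su}, whose density is proportional to $e^{-\epsilon\|\bt\|_\infty}$, and condition it on $\epsilon\|\bt\|_\infty\le\Lambda_+$. Before conditioning, $\epsilon\|\bT\|_\infty$ has the law of $\Gamma_K$. The proof of Theorem~\ref{thm:suff} with $\Psi(\bt)=\epsilon\|\bt\|_\infty$ therefore shows that the conditioned noise is private. Under \eqref{eq:regime} its radius is $(1+o(1))L/\epsilon$, which is optimal by Theorem~\ref{thm:frontier} applied to one coordinate. So independence costs exactly the factor $r_K^*$ in radius, to leading order.

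Our results have three limitations. First, the constants are sharp only under \eqref{eq:regime}. Theorems~\ref{thm:suff} and \ref{thm:nec} are valid at the parameters $K=5$ and $\delta=10^{-8}$ used in \cite{mk}, but $\Lambda_+$ and $\Lambda_-$ are far apart there, and we claim no numerical improvement at such values. Second, the additive unit in Theorem~\ref{thm:complete} affects the variance unless $\epsilon=o(K)$. We do not determine the variance frontier in the remaining range, where staircase centres \cite{gv} become relevant. Third, we treat sensitivity sets that are boxes. Smaller $\ell_1$- or $\ell_2$-sensitivities exclude the shifts used in Lemma~\ref{lem:orthant}.

\section{Conclusions}\label{sec:conc}

When $\log(1/\delta)$ dominates $K+\epsilon+|\log\epsilon|$, designing independent noise reduces to dividing the budget $\epsilon$ between the Laplace slopes of the coordinates and one common rate at which their tails steepen. No other design improves any quantile by more than a factor $1+o(1)$ and an additive unit without worsening another. This supports the Laplace centre proposed in \cite{mk}, shows that its Gaussian tails are suboptimal for large $K$, and gives the exact cost in variance of lighter tails when $\epsilon=o(K)$.

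\appendix[Evaluation of $r_K$ and $G_K$]

For $\theta<1$ and $z=K(1-\theta)/\theta$, we have $1-\theta=z/(K+z)$ and $h_\theta(t)=\log(1+zt)/(1-\theta)$. This gives the formula for $r_K$, and also
\[
\frac{h_\theta(t)^2}{2t}=\frac K{2\theta(1-\theta)}\cdot\frac{\log^2(1+zt)}{zt}.
\]
The derivative of $\log^2(1+y)/y$ has the sign of $2y-(1+y)\log(1+y)$. This expression is strictly concave, vanishes at $0$ with positive slope, and is negative at $y=4$. It therefore has a unique positive root $z_*<4$. The maximum over $t$ is at $t_*=1\wedge(z_*/z)$, which proves \eqref{eq:closed}. For $\theta=1$ we have $h_1(t)=Kt$ and $t_*=1$.

Next,
\[
\frac{\mathrm d}{\mathrm dz}\,\frac{(K+z)\log(1+z)}z=\frac{1-KB(z)}{1+z},\qquad B(z)=\frac{(1+z)\log(1+z)-z}{z^2}=\int_0^1\frac{1-t}{1+tz}\dd t .
\]
The function $B$ decreases strictly from $1/2$ to $0$. For $K\le2$, the minimum of $r_K$ is thus at $z=0$. For $K\ge3$, it is at the unique $y_K>0$ with $KB(y_K)=1$, and substitution gives \eqref{eq:rstar}.

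Finally, $B(z_*)=1/z_*\in(1/4,1/3)$. If $K\le3$, the minimizer of $r_K$ has $z<z_*$. Since $G_K\ge r_K^2/2$, with equality for $z\le z_*$, we get $\min_\theta G_K(\theta)=(r_K^*)^2/2$. If $K\ge4$, then $r_K$ decreases in $z$ on $[0,z_*]$, so $G_K$ increases in $\theta$ on $[K/(K+z_*),1]$. As $K/(K+z_*)>1/2$, \eqref{eq:closed} shows that $G_K$ decreases on $(0,1/2]$ and increases on $[1/2,1]$. This proves \eqref{eq:minG}.

\end{document}
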